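\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\MS}{\mathrm{MS}}
\newcommand{\st}{\le_{\mathrm{st}}}

\begin{document}

\title{On the Subadditivity of Value-at-Risk:\\ The Exact Confidence Level for Pareto-Bounded Tails and Independent Shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Value-at-Risk (VaR) and median shortfall are elicitable, but they can charge a portfolio more than the sum of its parts. This paper finds the exact confidence level at which this stops, uniformly in the number of positions, under two assumptions. First, beyond its $\beta$-quantile each loss is no heavier, in the convex transform order, than a generalized Pareto law with shape $\xi\ge0$. Second, each tail loss is driven by one of several independent shocks, whose sizes are independent of which positions they hit. The hits may be arbitrarily dependent. We show that VaR at level $\alpha\in(\beta,1)$ is subadditive for all such portfolios if and only if $1-\alpha\le(1-\beta)p_\xi$, where $p_\xi$ solves an explicit equation for $\xi<1$ and is zero otherwise. Two equal Pareto losses are the worst case. For independent losses that satisfy the shape condition throughout their range, the critical level is 71.5\% for exponential tails and 85.1\% for tail index $1/\xi=2$, and the 99\% VaR is subadditive whenever $1/\xi\ge1.05$.
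\end{abstract}

\section{Introduction}

This paper asks how high the confidence level must be for Value-at-Risk (VaR) to respect diversification. The question matters because of a theorem of \citet{KP}. Among the risk measures that satisfy the axioms of Choquet expected utility, only the mean and VaR are elicitable, that is, obtainable by minimizing an expected forecasting error. On this ground Kou and Peng recommend median shortfall, which is VaR at a higher level, for capital requirements. The main objection to the recommendation is that VaR is not subadditive \citep{ADEH}: the inequality
\begin{equation}\label{eq:sub}
\VaR_\alpha(X_1+\cdots+X_n)\le\VaR_\alpha(X_1)+\cdots+\VaR_\alpha(X_n)
\end{equation}
can fail. One of their replies is that it holds in the relevant part of the tail unless the tails are extremely heavy.

The support for this reply is mainly of two kinds. The first is asymptotic. \citet{DJSSV} fix a regularly varying portfolio with finite mean and let $\alpha\to1$. See also \citet{DLS} for second-order corrections, \citet{CCLTY} for heterogeneous tails, and \citet{GH} for lognormal portfolios. A limit as $\alpha\to1$ does not tell a regulator whether 99\% is high enough, or whether the required level rises with the number of positions.

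The second kind covers every $\alpha\ge1/2$ but rests on symmetry. It includes elliptical laws \citep{EMS}, convolutions of symmetric log-concave and stable laws \citep{Proschan,Ibragimov}, and symmetric convex measures \citep{Bobkov}. Insurance, credit and operational losses are far from symmetric.

Some threshold is unavoidable. For integrable or nonnegative losses, \eqref{eq:sub} holds at all levels only under comonotonicity \citep{IK,Mohammed}. For independent Pareto losses with infinite mean it is reversed at all levels (\citealp{CEW}; see also \citealp{CLW}).

Our main result, Theorem~\ref{thm:main}, gives the exact threshold for a nonparametric class of portfolios. The tail of each loss is required to be no heavier than a generalized Pareto law with shape $\xi$, in the sense that its quantile plot against that law is concave. Tail losses are driven by independent shocks, while the pattern of positions that they hit is arbitrary. Independent losses are a special case. The losses need not have the same law, and nothing is assumed about them outside the tail. Subadditivity holds for all such portfolios, of every size, as soon as it holds for one portfolio of two equal Pareto losses. For every finite-mean shape $\xi\in[0,1)$ this reduces the problem to an equation in one variable.

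The closest earlier result that we know is due to \citet{SB}. They show that every convex combination of independent $\chi^2_1$ variables has a tail no larger than that of a single one, at all tail probabilities up to $0.215\ldots$, and that this value is set by two equal weights. Related inequalities for gamma variables, including exponential ones, are in \citet{BDHP} and \citet{DP}. Those arguments use the special structure of gamma laws. We know of no corresponding exact threshold for Pareto laws, and our proof is different.

Section~\ref{sec:main} states the results. Section~\ref{sec:ext} extends them to multiple models and to common risk factors. Section~\ref{sec:app} evaluates the threshold at the Basel confidence levels, and Section~\ref{sec:comm} contains comments. The longer proofs are in the appendices.

\section{Main Results}\label{sec:main}

\subsection{Tail Shape and Dependence}

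Random variables represent losses. For $\alpha\in(0,1)$ let $\VaR_\alpha(X):=\inf\{x\mid P(X\le x)\ge\alpha\}$, so that
\begin{equation}\label{eq:var}
\VaR_\alpha(X)\le x\quad\Longleftrightarrow\quad P(X>x)\le1-\alpha.
\end{equation}
For $\beta\in[0,1)$, the $\beta$-tail distribution of $X$ is the law with quantile function $u\mapsto\VaR_{\beta+(1-\beta)u}(X)$. Its median is the median shortfall, $\MS_\beta(X)=\VaR_{(1+\beta)/2}(X)$. We write $X\st X'$ if $P(X>x)\le P(X'>x)$ for all $x$. ``Increasing'' and ``decreasing'' are meant in the weak sense.

For $\xi\ge0$, let $Y_1,Y_2,\ldots$ be independent generalized Pareto variables with shape $\xi$. Their survival and quantile functions are
\[
\bar H_\xi(y):=(1+\xi y)^{-1/\xi},\quad y\ge0,\qquad Q_\xi(u):=\frac{(1-u)^{-\xi}-1}{\xi},\quad 0<u<1.
\]
Formulas at $\xi=0$ are read as limits, so $\bar H_0(y)=e^{-y}$. The tail index is $1/\xi$. For $\xi<1$ the mean is $1/(1-\xi)$.

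\begin{definition}\label{def:reg}
A loss $X$ has a \emph{$\xi$-regular $\beta$-tail} if the function $\phi:(0,\infty)\to\mathbb R$ defined by
\[
\phi(Q_\xi(u))=\VaR_{\beta+(1-\beta)u}(X),\quad 0<u<1,
\]
is concave. When $\beta=0$ we say that $X$ is \emph{$\xi$-regular}.
\end{definition}

This is a comparison in the convex transform order of \citet{vZ}. The condition becomes weaker as $\xi$ increases. It also becomes weaker as $\beta$ increases, because $Q_\xi(\beta+(1-\beta)u)$ is an affine function of $Q_\xi(u)$.

\begin{example}
Let $X$ have survival function $\bar F$ and a density $f$ that is positive and differentiable in the tail. Then Definition~\ref{def:reg} says that $(\bar F/f)'\le\xi$ there. The left side is the local shape parameter of extreme value theory. Thus any such law that satisfies the von Mises condition $(\bar F/f)'\to\xi_0<\xi$ has a $\xi$-regular $\beta$-tail for some $\beta$. Laws with a log-concave density are $0$-regular. Pareto and Student $t$ laws with tail index at least $1/\xi$ are $\xi$-regular; for the latter this follows from \citet{Borell}.
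\end{example}

\begin{definition}\label{def:shock}
A vector $(X_1,\ldots,X_n)$ follows a \emph{$\beta$-shock model} if its law can be realized as follows. There are independent uniform variables $U_1,\ldots,U_n$ on $(0,1)$, and a random vector $K\in\{0,1,\ldots,n\}^n$ independent of them, such that for each $i$ we have $P(K_i=0)=\beta$ and, almost surely,
\[
X_i\le\VaR_\beta(X_i)\ \text{ if }K_i=0,\qquad
X_i=\VaR_{\beta+(1-\beta)U_{K_i}}(X_i)\ \text{ if }K_i\ge1.
\]
The first requirement is void when $\beta=0$.
\end{definition}

Here $K_i$ names the shock that hits position $i$, and $K_i=0$ means that the position has no tail loss. The dependence among $K_1,\ldots,K_n$ is unrestricted.

\begin{example}\label{ex:ind}
Independent losses follow a $\beta$-shock model for every $\beta$. Write $X_i=\VaR_{U_i'}(X_i)$ with independent uniform $U_i'$, and put $K_i=i\,1_{\{U_i'>\beta\}}$. Let $U_i$ be the relative position of $U_i'$ in whichever of $(0,\beta]$ and $(\beta,1)$ contains it. Comonotonic losses are obtained in the same way from a single shock. For continuous margins, the upper tail dependence coefficient of $X_i$ and $X_j$ in a $\beta$-shock model is $P(K_i=K_j\ne0)/(1-\beta)$, which can be any number in $[0,1]$.
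\end{example}

\begin{example}\label{ex:freq}
Let $X_i=1_{A_i}S_i$, where the default or claim events $A_i$ are arbitrarily dependent. Suppose that the severities $S_i\ge0$ are $\xi$-regular, mutually independent, and independent of the events. Let $0<1-\beta\le\min_iP(A_i)$. Write $S_i=\VaR_{U_i'}(S_i)$, and put $K_i=i$ when $A_i$ occurs and $U_i'>1-(1-\beta)/P(A_i)$, and $K_i=0$ otherwise. Rescaling $U_i'$ as in Example~\ref{ex:ind} gives a $\beta$-shock model with $\xi$-regular $\beta$-tails.
\end{example}

\subsection{Two Equal Losses}

For $p\in(0,1]$ define
\begin{equation}\label{eq:Delta}
\Delta_\xi(p):=\int_p^1\frac{2(2-r^\xi)^{-1/\xi}-1}{r^2}\,dr.
\end{equation}
At $\xi=0$ the numerator is $2r-1$.

\begin{lemma}\label{lem:two}
Let $\xi\ge0$, $p\in(0,1)$ and $t=Q_\xi(1-p)$. Then
\[
P(Y_1+Y_2>2t)=p+p^2\Delta_\xi(p).
\]
If $\xi\ge1$, then $\Delta_\xi>0$ on $(0,1)$. If $\xi<1$, then $\Delta_\xi$ has a unique zero $p_\xi$ in $(0,1)$, is negative on $(0,p_\xi)$, and is positive on $(p_\xi,1)$. The zero $p_\xi$ is decreasing in $\xi$.
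\end{lemma}
\begin{proof}
See Appendix~\ref{app:A}.
\end{proof}

Put $t_\xi:=Q_\xi(1-p_\xi)$ for $\xi<1$, and $p_\xi:=0$ for $\xi\ge1$.

\subsection{Main Result}

\begin{theorem}\label{thm:main}
Let $\xi\ge0$ and $0\le\beta<\alpha<1$. The following are equivalent.
\begin{itemize}
\item[(i)] Inequality \eqref{eq:sub} holds for every $n$ and every vector $(X_1,\ldots,X_n)$ that follows a $\beta$-shock model and whose components have $\xi$-regular $\beta$-tails.
\item[(ii)] $1-\alpha\le(1-\beta)p_\xi$.
\end{itemize}
Moreover, \eqref{eq:sub} holds for every $n$ and all independent $\xi$-regular losses if and only if $\alpha\ge1-p_\xi$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:B}.
\end{proof}

The theorem rests on the following inequality for weighted sums of Pareto variables. By Lemma~\ref{lem:two}, the range of positive $t$ in part (i) cannot be enlarged.

\begin{theorem}\label{thm:pareto}
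Let $0\le\xi<1$, and let $w_1,\ldots,w_n\ge0$ have sum one.
\begin{itemize}
\item[(i)] For every $t\ge t_\xi$, $\;P(\sum_iw_iY_i>t)\le P(Y_1>t)$.
\item[(ii)] If $\xi>0$, there is $\omega\in(0,1]$ such that $\sum_iw_i(Y_i-t_\xi)\st\omega(Y_1-t_\xi)$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:B}.
\end{proof}

The difficulty is the passage from two losses to many. Part (i) cannot serve as its own induction hypothesis, because it says nothing about the sum below $t_\xi$. For $\xi=0$ one can use the fact that increasing failure rates are preserved by convolution \citep{BMP}, but we have no such closure property for $\xi$-regular laws when $\xi>0$. Part (ii) replaces it. Once the Pareto law is centered at $t_\xi$, any positive combination of two independent copies is dominated on the whole real line by a multiple of one copy, and this statement can be iterated.

We prove the two-variable statement from a pair of first-order differential equations for the tail probability as a function of the weights. First, at the center, the worst weights are either equal or concentrated. Second, to the left of the center, the sum is dominated by the Pareto law whose scale is the $\ell^{1/\xi}$ norm of the weights. Third, if this scale is too small on the right, then a Pareto law with a larger scale is tangent to the sum, and it dominates everywhere.

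\section{Extension to Multiple Models and Common Factors}\label{sec:ext}

\citet{KP} allow for model uncertainty through risk measures of the form
\begin{equation}\label{eq:agg}
\rho(X)=\kappa\sup_{v\in\mathcal V}\sum_{j=1}^mv_j\,\MS_{j,\alpha_j}(X).
\end{equation}
Here $\kappa>0$, $\mathcal V$ is a nonempty set of probability vectors, and $\MS_{j,\alpha_j}$ is the median shortfall at level $\alpha_j\in[0,1)$ under the $j$th model.

\begin{corollary}\label{cor:agg}
Suppose that under the $j$th model $(X_1,\ldots,X_n)$ follows a $\beta_j$-shock model with $\xi_j$-regular $\beta_j$-tails, and that $1-\alpha_j\le2(1-\beta_j)p_{\xi_j}$, $j=1,\ldots,m$. Then $\rho(\sum_iX_i)\le\sum_i\rho(X_i)$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} under each model at level $(1+\alpha_j)/2$. The supremum in \eqref{eq:agg} is increasing and subadditive in the $m$ median shortfalls.
\end{proof}

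In a shock model the sizes of the shocks do not depend on the state of the economy. The next result lets that state move the locations or the volatilities, with arbitrary dependence, provided that no state makes a breach of VaR too likely.

\begin{corollary}\label{cor:factor}
Let $\xi\in[0,1)$, let $S_1,\ldots,S_n$ be independent and identically distributed $\xi$-regular variables with density $f$, and let $c\ge\VaR_{1-p_\xi}(S_1)$. Write $q_i=\VaR_\alpha(X_i)$. Then \eqref{eq:sub} holds in each of the following cases.
\begin{itemize}
\item[(i)] $X_i=M_i+\sigma_iS_i$, where the $\sigma_i>0$ are constants, the vector $M$ is independent of $S$, $M_i+\sigma_ic\le q_i$ almost surely, and $f$ is decreasing on $[c,\infty)$.
\item[(ii)] $X_i=\sigma_iS_i$, where the random vector $\sigma$ has positive entries and is independent of $S$, $c>0$, $\sigma_ic\le q_i$ almost surely, and $x^2f(x)$ is decreasing on $[c,\infty)$.
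\end{itemize}
\end{corollary}
\begin{proof}
Let $\bar F$ be the survival function of $S_1$, and let $q=\sum_iq_i$. For any probability vector $w$ and $t\ge c$ we have $P(\sum_iw_iS_i>t)\le\bar F(t)$. This is trivial if $\bar F(t)=0$, and otherwise follows from Theorem~\ref{thm:main} at level $1-\bar F(t)$.

In case (i), take $w_i=\sigma_i/\sum_j\sigma_j$ and $t_i=(q_i-M_i)/\sigma_i\ge c$. Since $\bar F$ is convex on $[c,\infty)$,
\[
P\Big(\sum_iX_i>q\,\Big|\,M\Big)\le\bar F\Big(\sum_iw_it_i\Big)\le\sum_iw_iP(X_i>q_i\mid M).
\]
In case (ii), $v\mapsto\bar F(1/v)$ is convex on $(0,1/c]$, so
\[
P\Big(\sum_iX_i>q\,\Big|\,\sigma\Big)\le\bar F\Big(\frac q{\sum_i\sigma_i}\Big)\le\sum_i\frac{q_i}qP(X_i>q_i\mid\sigma).
\]
In both cases the weights on the right are constants. Take expectations and use \eqref{eq:var}.
\end{proof}

\section{Application to the Basel Confidence Levels}\label{sec:app}

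The Basel II trading book charge uses the 99\% VaR. \citet{KP} show that, for constant positions, it has the form \eqref{eq:agg}, so Corollary~\ref{cor:agg} applies to it. Table~\ref{tab} lists numerical solutions of $\Delta_\xi(p)=0$.

\begin{table}[htbp]
\centering
\caption{The threshold, in percent. The second row is the critical level for independent $\xi$-regular losses. The last row, rounded up, is the smallest tail mass $1-\beta$ for which Theorem~\ref{thm:main}(i) holds at $\alpha=99\%$.}\label{tab}
\medskip
\begin{tabular}{lcccccccc}
\toprule
Tail index $1/\xi$ & $\infty$ & 4 & 3 & 2 & 1.5 & 1.25 & 1.1 & 1.05\\
\midrule
$p_\xi$ & 28.5 & 22.0 & 19.7 & 14.9 & 9.9 & 5.8 & 2.4 & 1.2\\
$1-p_\xi$ & 71.5 & 78.0 & 80.3 & 85.1 & 90.1 & 94.2 & 97.6 & 98.8\\
$0.01/p_\xi$ & 3.6 & 4.6 & 5.1 & 6.8 & 10.2 & 17.4 & 42 & 87\\
\bottomrule
\end{tabular}
\end{table}

For example, suppose that the worst 7\% of outcomes of each position are $\frac12$-regular and follow a shock model. Then the 99\% VaR is subadditive, however many positions there are and however they behave in the other 93\% of outcomes. In Example~\ref{ex:freq}, VaR is subadditive whenever $1-\alpha\le p_\xi\min_iP(A_i)$, whatever the dependence among defaults.

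For independent $\xi$-regular losses, $\VaR_{99\%}$ is subadditive if $1/\xi\ge1.05$, and $\MS_{97.5\%}$ is subadditive if $1/\xi\ge1.06$. These two claims need no numerical integration. Let $a=1/\xi\in(1,2)$ and $s=p^{1/a}$. The power series of $(1-u/2)^{-a}$ has positive coefficients, so on $[0,1]$ it is at most $1+\frac a2u+(2^a-1-\frac a2)u^2$. Substituting $r=u^a$ in \eqref{eq:Delta} gives
\[
p\Delta_\xi(p)\le-(1-2^{1-a})(1-p)+2^{1-a}\left[\frac{a^2(s-p)}{2(a-1)}+\Big(2^a-1-\frac a2\Big)\frac{a(p-s^2)}{2-a}\right].
\]
The right side is below $-0.001$ at $(a,p)=(1.05,0.01)$ and at $(a,p)=(1.06,0.0125)$. Larger tail indices are covered because $p_\xi$ is decreasing in $\xi$.

\section{Comments}\label{sec:comm}

\subsection{Scope of the Result}

(i) The mean and the essential supremum are always subadditive. Theorem~\ref{thm:main} therefore determines which of the elicitable risk measures of \citet{KP}, at levels above $\beta$, are subadditive on our class.

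(ii) Since $p_\xi\le p_0<1/2$, the median shortfall $\MS_\beta$ is not subadditive on the class defined by the same level $\beta$. The assumptions have to reach further into the distribution than the tail that is being summarized.

(iii) Some restriction on dependence is necessary. With $\beta$ close to $\alpha$, two Pareto losses that enter their $\beta$-tails together and are independent there violate \eqref{eq:sub} at any prescribed $\alpha$. Our results do not cover general Gaussian or Student $t$ copulas. They also do not assert that VaR is convex in the portfolio weights.

(iv) For $\beta>0$ the threshold is exact for shock models. For the smaller class of fully independent losses with $\xi$-regular $\beta$-tails, we prove only that it is sufficient.

\subsection{Other Comments}

The proof uses concavity only to find one supporting line for each quantile plot. Let $\phi_i$ be the function of Definition~\ref{def:reg} for $X_i$, not necessarily concave, and let $t=Q_\xi(\frac{\alpha-\beta}{1-\beta})$. Suppose that $\phi_i(y)\le c_i+\omega_i(y-t)$ for all $y>0$, with $\omega_i\ge0$. In a $\beta$-shock model with $1-\alpha\le(1-\beta)p_\xi$, the same proof gives $\VaR_\alpha(\sum_iX_i)\le\sum_ic_i$.

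Two elementary steps of the proof have counterparts in the work on infinite means, where the inequalities run the other way. Supporting lines are used there by \citet{CLW}. Losses triggered by dependent events appear in \citet{CEW}, and the reverse of the scaling inequality \eqref{eq:scale} below is used by \citet{Vincent}.

Theorem~\ref{thm:pareto} also applies to the averaging of $p$-values \citep{VW}. Let $P_1,\ldots,P_n$ be independent $p$-values and $0\le\xi<1$. The uncorrected mean $(\sum_iw_iP_i^{-\xi})^{-1/\xi}$ gives a valid test at significance level $\varepsilon\in(0,1)$, for every $n$ and all weights, if and only if $\varepsilon\le p_\xi$.

\appendix

\section{Proof of Lemma \ref{lem:two}}\label{app:A}

Let $\xi>0$, $a:=1/\xi$ and $V_i:=1+\xi Y_i$, so that $P(V_i>v)=v^{-a}$ for $v\ge1$. Define
\[
g(x,y):=P(xV_1+yV_2>1).
\]
This function is symmetric and continuous on $[0,\infty)^2\setminus\{0\}$. It equals $1$ when $x+y=1$, and $g(0,y)=y^a$ for $0<y\le1$. For $x,y>0$ with $x+y<1$, conditioning on $xV_1$ gives
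\[
g(x,y)=\Big(\frac x{1-y}\Big)^a+ax^ay^a\int_x^{1-y}u^{-a-1}(1-u)^{-a}\,du.
\]
Hence $g$ is smooth in this open triangle. Differentiating $x^{-a}g$ in $x$, and using symmetry, we obtain
\begin{equation}\label{eq:ode}
x\,\partial_xg=a\Big[g-\Big(\frac y{1-x}\Big)^a\Big],\qquad
y\,\partial_yg=a\Big[g-\Big(\frac x{1-y}\Big)^a\Big].
\end{equation}
Let $\gamma(s):=g(s/2,s/2)$. Then $\gamma(1)=1$, and \eqref{eq:ode} gives
\begin{equation}\label{eq:gamma}
\big(s^{-2a}\gamma(s)\big)'=-2a\,s^{-a-1}(2-s)^{-a},\quad 0<s<1.
\end{equation}
Therefore
\[
s^{-2a}\big(\gamma(s)-s^a\big)=a\int_s^1\big[2(2-u)^{-a}-1\big]u^{-a-1}\,du=\Delta_\xi(s^a).
\]
For $s=p^\xi$ we have $\gamma(s)=P(Y_1+Y_2>2t)$, which proves the formula in the lemma. For $\xi=0$ both sides of that formula equal $p^2(1-2\log p)$.

The numerator in \eqref{eq:Delta} is strictly increasing in $r$. It equals $1$ at $r=1$ and tends to $2^{1-1/\xi}-1$ as $r\downarrow0$. If $\xi\ge1$, it is positive, and so is $\Delta_\xi$ on $(0,1)$. If $\xi<1$, the limit is negative. Then $\Delta_\xi$ increases strictly from $-\infty$ and afterwards decreases strictly to $\Delta_\xi(1)=0$. This gives the unique zero and the signs.

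Finally, $\xi\mapsto\log(2-r^\xi)$ is concave and vanishes at $0$, so $\xi^{-1}\log(2-r^\xi)$ is decreasing in $\xi$. Hence $\Delta_\xi(p)$ is increasing in $\xi$, and $p_\xi$ is decreasing. \qed

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:pareto}}\label{app:B}

In Lemmas~\ref{lem:center}--\ref{lem:closure} we assume $0<\xi<1$, so that $a>1$. We keep the notation of Appendix~\ref{app:A} and put
\[
s_*:=p_\xi^{\,\xi},\qquad z_*:=1-s_*,\qquad T:=1/s_*,\qquad Z_i:=V_i-T=\xi(Y_i-t_\xi).
\]
Integrating \eqref{eq:gamma} with $s=1-z$ gives $s^{-2a}\gamma(s)=1+2a\int_0^z(1+v)(1-v^2)^{-a-1}dv$. Equivalently,
\begin{equation}\label{eq:I}
\gamma(1-z)=\Big(\frac{1-z}{1+z}\Big)^a\big(1+2aI(z)\big),\qquad I(z):=(1-z^2)^a\int_0^z(1-v^2)^{-a-1}\,dv.
\end{equation}
Since $\gamma(s_*)=s_*^a$, we have
\begin{equation}\label{eq:zstar}
(1+z_*)^a=1+2aI(z_*).
\end{equation}

The first lemma identifies the worst weights for two losses.

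\begin{lemma}\label{lem:center}
If $x,y\ge0$ and $x+y=s\in(0,1)$, then $g(x,y)\le\max\{s^a,\gamma(s)\}$. In particular, $g(x,y)\le s_*^a$ when $x+y=s_*$.
\end{lemma}
\begin{proof}
Put $z=1-s$, $m=s/2$ and $\psi(u)=u^{a+1}(z+u)^{-a}$. The function $d\mapsto g(m-d,m+d)$ on $[0,m]$ has endpoint values $\gamma(s)$ and $s^a$. At an interior maximum we have $\partial_xg=\partial_yg$. Since $1-x=z+y$ and $1-y=z+x$, \eqref{eq:ode} shows that the value there is
\[
\Gamma(d):=\frac{\psi(m+d)-\psi(m-d)}{2d}.
\]
It therefore suffices to prove $\Gamma\le\max\{s^a,\gamma(s)\}$. Note that $\Gamma(m)=s^a$ and
\begin{equation}\label{eq:G0}
\Gamma(0+)=\psi'(m)=\Big(\frac{1-z}{1+z}\Big)^a\Big(1+\frac{2az}{1+z}\Big).
\end{equation}

Say that a function on $(0,m)$ has pattern $(-,+)$ if it is nonpositive to the left of some point of $[0,m]$ and nonnegative to its right. This property is preserved by integration from $0$. We have $\psi''(u)=a(a+1)z^2u^{a-1}(z+u)^{-a-2}$. Put $M=m+z$ and $\lambda(h)=\log\psi''(m+h)-\log\psi''(m-h)$. Then $\lambda(0)=0$ and
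\[
\lambda'(h)=\frac{2(a-1)m}{m^2-h^2}-\frac{2(a+2)M}{M^2-h^2}.
\]
The ratio $(M^2-h^2)/(m^2-h^2)$ is increasing in $h$. Hence $\lambda'$, and then $\lambda$, has pattern $(-,+)$. The same follows for
\[
d^2\,\Gamma'(d)=\frac12\int_0^dh\,\big[\psi''(m+h)-\psi''(m-h)\big]\,dh.
\]
Thus $\Gamma\le\max\{\Gamma(0+),s^a\}$. Let $z_1:=3/(2a+1)<1$. There are two cases.

Case (i): $z\ge z_1$. This is equivalent to $\lambda'(0)\ge0$. Then $\lambda'\ge0$ throughout, so $\Gamma$ is increasing and $\Gamma\le s^a$.

Case (ii): $z<z_1$. We show that $\Gamma(0+)\le\gamma(s)$. By \eqref{eq:I} and \eqref{eq:G0}, this means $I(z)\ge z/(1+z)$. Define
\[
L(v):=\frac{v^2(1-v/z_1)}{(1-v)^3},\qquad\theta(v):=(1-v)^{3-a}(1+v)^{-a-2}.
\]
Then $L'(v)=2v(1-av)(1-v)^{-4}$, and
\[
\frac d{dv}\Big[(1-v^2)^{-a}\Big(I(v)-\frac v{1+v}\Big)\Big]=\frac{2v(1-av)}{(1+v)(1-v^2)^{a+1}}=L'(v)\theta(v).
\]
On $[0,z_1]$ we have $L\ge0$ and $\theta'/\theta=((2a-1)v-5)/(1-v^2)<0$. Consequently
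\[
\int_0^zL'\theta\,dv=L(z)\theta(z)-\int_0^zL\theta'\,dv\ge0,
\]
which is the required inequality.
\end{proof}

The next lemma contains the only quantitative information about the threshold that we need.

\begin{lemma}\label{lem:num}
For $0<r\le1$,
\[
\Big(\frac r{r+z_*}\Big)^a\ge1-(1+r^a)^{-1/a}.
\]
\end{lemma}
\begin{proof}
Since $(1+1/a)^a\ge2$, we have
\begin{equation}\label{eq:bern}
1-2^{-1/a}\le\frac1{a+1}.
\end{equation}
First we treat $r=1$, where the claim is $(1+z_*)^{-a}\ge1-2^{-1/a}$.

Case (i): $a\ge3/2$. For fixed $z$, $I(z)$ is decreasing in $a$, because $1-z^2\le1-v^2$ for $v\in[0,z]$. At $a=3/2$ it equals $z-\frac23z^3\le\sqrt2/3<1/2$. By \eqref{eq:zstar}, $(1+z_*)^a\le1+a$, and \eqref{eq:bern} gives the claim.

Case (ii): $a=1+\epsilon$ with $0<\epsilon<1/2$. The integrals $J_b:=\int_0^z(1-v^2)^{-b}dv$ satisfy
\[
2bJ_{b+1}=z(1-z^2)^{-b}+(2b-1)J_b.
\]
Taking $b=\epsilon$ gives $2\epsilon J_a\le z(1-z^2)^{-\epsilon}$. Taking $b=a$ then gives
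\[
2aI(z)\le z+\frac{1+2\epsilon}{2\epsilon}\,z(1-z^2).
\]
Insert this in \eqref{eq:zstar} and divide by $1+z_*$. Since $\log(1+z_*)\ge z_*\log2$, we get
\[
1+\epsilon z_*\log2\le(1+z_*)^\epsilon\le1+\frac{1+2\epsilon}{2\epsilon}\,z_*s_*.
\]
Put $\eta:=1-1/a=\epsilon/(1+\epsilon)$. It follows that $s_*\ge2\epsilon^2\log2/(1+2\epsilon)\ge2\eta^2\log2$, and so $1+z_*=2-s_*\le2^{1-\eta^2}$. As $a=1/(1-\eta)$ and $2^\eta+2^{-\eta}\ge2$,
\[
(1+z_*)^{-a}\ge2^{-1-\eta}\ge1-2^{\eta-1}=1-2^{-1/a}.
\]

Now let $0<r\le1$, and put $v=(1+r^a)^{-1/a}$. The claim is $z_*\le\zeta(r):=r[(1-v)^{-1/a}-1]$. We have proved it at $r=1$, so it is enough to show that $\zeta$ is decreasing. Using $r\,dv/dr=-v(1-v^a)$, we find
\[
\zeta'(r)=(1-v)^{-1/a}\,\frac{a-(a+1)v+v^{a+1}}{a(1-v)}-1.
\]
The numerator equals $(a+1)\int_v^1(1-u^a)\,du\le a(a+1)(1-v)^2/2$. Also $1-v\le1/(a+1)$ by \eqref{eq:bern}. Hence
\[
\zeta'(r)\le\frac{a+1}2(1-v)^{1-1/a}-1\le\frac{(a+1)^{1/a}}2-1\le0.\qedhere
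\]
\end{proof}

We can now control the sum to the left of the center.

\begin{lemma}\label{lem:left}
Let $x,y>0$, $N=(x^a+y^a)^{1/a}$ and $c\le0$. Then
\[
P(xZ_1+yZ_2>c)\le P(NZ_1>c).
\]
\end{lemma}
\begin{proof}
If $c\le(1-T)N$, the right side is $1$. Otherwise $c+T(x+y)>0$, and by homogeneity we may assume that $c+T(x+y)=1$. Regard $N$ as a function of $(x,y)$, and put
\[
D:=1-T(x+y-N),\qquad b:=(N/D)^a.
\]
The claim becomes $g\le b$ on
\[
\mathcal R:=\{(x,y)\mid x,y>0,\ x+y\ge s_*,\ D>N\}.
\]
We have $D-N=1-T(x+y)+(T-1)N$. This is at most $1-x-y$, so $\mathcal R$ lies in the triangle where \eqref{eq:ode} holds. It is also decreasing in $x$ and in $y$. Thus a point stays in $\mathcal R$ when its coordinates are lowered, as long as they remain positive with sum at least $s_*$. On the line $x+y=s_*$ we have $b=s_*^a\ge g$ by Lemma~\ref{lem:center}.

We show that
\begin{equation}\label{eq:comp}
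y\,\partial_y(g-b)\le a(g-b)\quad\text{at all points of $\mathcal R$ with }x\le y.
\end{equation}
Put $u=x/N$, $v=y/N$ and $\tau=TN/D$. Then $u^a+v^a=1$, and $\tau\ge1$ because $x+y\ge s_*$. Direct calculation gives
\[
y\,\partial_yb=ab\big[v^a+\tau(v-v^a)\big],\qquad\frac{1-y}D=1+\tau(u+z_*v-1).
\]
Together with \eqref{eq:ode}, these yield $y\,\partial_y(g-b)-a(g-b)=-ab\,\Phi(\tau)$, where
\[
\Phi(h):=u^a\big[1+h(u+z_*v-1)\big]^{-a}-u^a+h(v-v^a).
\]
The bracket is positive at $h=0$ and at $h=\tau$, so $\Phi$ is convex on $[0,\tau]$. Moreover $\Phi(0)=0$, and
\[
\Phi(1)=\Big(\frac u{u+z_*v}\Big)^a-(1-v)\ge0
\]
by Lemma~\ref{lem:num} with $r=x/y$. Therefore $\Phi(\tau)\ge\tau\Phi(1)\ge0$, which proves \eqref{eq:comp}.

By \eqref{eq:comp}, $y^{-a}(g-b)$ is decreasing in $y$ on $\mathcal R\cap\{x\le y\}$. On the diagonal both \eqref{eq:comp} and its mirror image hold, so $x^{-2a}(g-b)(x,x)$ is decreasing in $x$. Starting from $x=s_*/2$, we conclude that $g\le b$ on the diagonal of $\mathcal R$. For any other point of $\mathcal R$ with $x\le y$, lower $y$ to $\max\{x,s_*-x\}$. The new point lies on the diagonal or on the line $x+y=s_*$, so $g\le b$ there, and hence also at the original point. The case $x\ge y$ follows by symmetry.
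\end{proof}

\begin{lemma}\label{lem:closure}
For any $w_1,w_2>0$ there is $\omega>0$ such that $w_1Z_1+w_2Z_2\st\omega Z_1$.
\end{lemma}
\begin{proof}
Put $\sigma=w_1+w_2$, $N=(w_1^a+w_2^a)^{1/a}$ and $t_c=T\sigma$. Let
\[
\bar F(t):=P(w_1V_1+w_2V_2>t),\qquad G:=\bar F^{-1/a}.
\]
On $(\sigma,\infty)$ the sum has a positive continuous density, so $G'>0$ there. Since $\bar F(t)=g(w_1/t,w_2/t)$, \eqref{eq:ode} gives
\begin{equation}\label{eq:tode}
\big(t^{2a}\bar F(t)\big)'=at^{2a-1}\Big[\Big(\frac{w_2}{t-w_1}\Big)^a+\Big(\frac{w_1}{t-w_2}\Big)^a\Big],\quad t>\sigma.
\end{equation}
By l'H\^opital's rule, $t^a\bar F(t)\to N^a$, that is, $G(t)/t\to1/N$ as $t\to\infty$. By Lemma~\ref{lem:center}, $G(t_c)\ge T$. Define
\[
k:=\inf_{t>t_c}\frac{G(t)-T}{t-t_c}\le\frac1N.
\]

Case (i): $k=1/N$. For $c>0$ we then have
\[
P(w_1Z_1+w_2Z_2>c)=\bar F(t_c+c)\le(T+c/N)^{-a}=P(NZ_1>c).
\]
Lemma~\ref{lem:left} covers $c\le0$, so $\omega=N$ works.

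Case (ii): $k<1/N$. The infimum is either attained at a finite point or approached as $t\downarrow t_c$. The second possibility forces $G(t_c)=T$ and $k=G'(t_c)$. Either way, the line $T+k(t-t_c)$ is tangent to $G$ at some $\hat t\ge t_c$, and $k=G'(\hat t\,)>0$. Put
\[
\omega:=1/k>N,\qquad\mu:=t_c-T\omega,\qquad B(t):=\Big(\frac\omega{t-\mu}\Big)^a,\quad t>\mu.
\]
Then $\hat t>\max\{\sigma,\mu\}$, and $B-\bar F$ vanishes at $\hat t$ together with its derivative. For $t>\max\{\sigma,\mu\}$ write $u=1/(t-\mu)$. By \eqref{eq:tode},
\[
\big(t^{2a}(B-\bar F)\big)'=at^{2a-1}u^a\,\Theta(u),
\]
where
\[
\Theta(u):=\omega^a(1-\mu u)-w_2^a\big[1+(\mu-w_1)u\big]^{-a}-w_1^a\big[1+(\mu-w_2)u\big]^{-a}.
\]
The variable $u$ ranges over an interval with left endpoint $0$, on which both brackets are positive. Hence $\Theta$ is concave there. We have $\Theta(0)=\omega^a-N^a>0$, and $\Theta$ vanishes at $\hat u=1/(\hat t-\mu)$. So $\Theta\ge0$ for $u\le\hat u$ and $\Theta\le0$ for $u\ge\hat u$. It follows that $t^{2a}(B-\bar F)$ attains its minimum, zero, at $\hat t$.

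Thus $\bar F\le B$ for $t>\max\{\sigma,\mu\}$. If $\mu<t\le\sigma$, then $B(t)\ge B(\sigma)\ge\bar F(\sigma)=1$ by continuity. Hence $\bar F(t)\le\min\{1,B(t)\}$ for all $t>\mu$, which says that $w_1V_1+w_2V_2\st\mu+\omega V_1$. Subtracting $t_c$ from both sides completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pareto}]
We may assume that all weights are positive. First let $\xi>0$. The order $\st$ is preserved when an independent variable is added to both sides. Lemma~\ref{lem:closure} and induction on $n$ therefore give $\sum_iw_iZ_i\st\omega Z_1$ for some $\omega>0$. Comparing essential infima gives $1-T\le\omega(1-T)$, so $\omega\le1$. This proves (ii). For $t\ge t_\xi$ it follows that
\[
P\Big(\sum_iw_iY_i>t\Big)\le P\big(\omega(Y_1-t_\xi)>t-t_\xi\big)\le P(Y_1>t),
\]
which is (i).

Now consider shape $0$, and fix $t>t_0$. By Lemma~\ref{lem:two}, $P(Y_1+Y_2>2t)<P(Y_1>t)$ at this shape. As $\xi\downarrow0$ we have $Q_\xi\to Q_0$ pointwise, and the limit laws are continuous. The strict inequality therefore also holds for all small $\xi>0$, and Lemma~\ref{lem:two} gives $t>t_\xi$ for those $\xi$. Apply (i) with such $\xi$, let $\xi\downarrow0$, and finally let $t\downarrow t_0$ to include the endpoint.
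\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $p=(1-\alpha)/(1-\beta)\in(0,1)$ and $t=Q_\xi(1-p)>0$.

Suppose that (ii) holds. Then $\xi<1$ and $t\ge t_\xi$. We also have $t_\xi\ge1/(1-\xi)=E(Y_1)$, since otherwise the law of large numbers would contradict Theorem~\ref{thm:pareto}(i) with equal weights. The function $y\bar H_\xi(y)$ is decreasing for $y\ge1/(1-\xi)$. Hence
\begin{equation}\label{eq:scale}
\bar H_\xi(t/w)\le w\bar H_\xi(t)=wp,\quad 0<w\le1.
\end{equation}

Let $(X_1,\ldots,X_n)$ be as in (i), realized as in Definition~\ref{def:shock}. Put $Y_j=Q_\xi(U_j)$ for $j\ge1$, and $Y_0=0$. Let $\phi_i$ be the increasing concave function that Definition~\ref{def:reg} assigns to $X_i$, and let $q_i=\VaR_\alpha(X_i)=\phi_i(t)$. Choose $\omega_i\ge0$ such that $\phi_i(y)\le q_i+\omega_i(y-t)$ for all $y>0$. If $K_i\ge1$, then $X_i=\phi_i(Y_{K_i})$. If $K_i=0$, then $X_i\le\VaR_\beta(X_i)\le\phi_i(0+)\le q_i-\omega_it$. In both cases
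\[
X_i-q_i\le\omega_i(Y_{K_i}-t).
\]

If all $\omega_i$ vanish, \eqref{eq:sub} is immediate. Otherwise put $w_i=\omega_i/\sum_j\omega_j$ and $W=\sum_iw_i1_{\{K_i\ne0\}}$. Then $0\le W\le1$ and $E(W)=1-\beta$. Given $K$, the variable $\sum_iw_iY_{K_i}$ is a combination of the independent variables $Y_1,\ldots,Y_n$ with nonnegative coefficients that sum to $W$. On $\{W>0\}$, Theorem~\ref{thm:pareto}(i) at the point $t/W\ge t_\xi$ and \eqref{eq:scale} give
\[
P\Big(\sum_iw_iY_{K_i}>t\,\Big|\,K\Big)\le\bar H_\xi(t/W)\le Wp.
\]
On $\{W=0\}$ the left side is zero. Taking expectations,
\[
P\Big(\sum_iX_i>\sum_iq_i\Big)\le P\Big(\sum_iw_iY_{K_i}>t\Big)\le(1-\beta)p=1-\alpha.
\]
By \eqref{eq:var}, this is \eqref{eq:sub}.

Conversely, suppose that $p>p_\xi$. Let $A$ be an event of probability $1-\beta$ that is independent of $(Y_1,Y_2)$, and let $X_i=1_AY_i$, $i=1,2$. This pair follows a $\beta$-shock model with $K_i=i1_A$. Both functions $\phi_i$ are the identity, so the $\beta$-tails are $\xi$-regular and $\VaR_\alpha(X_i)=t$. By Lemma~\ref{lem:two},
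\[
P(X_1+X_2>2t)=(1-\beta)\big(p+p^2\Delta_\xi(p)\big)>1-\alpha.
\]
Hence $\VaR_\alpha(X_1+X_2)>2t$, and (i) fails.

When $\beta=0$ this counterexample consists of two independent $\xi$-regular losses. Together with Example~\ref{ex:ind}, this proves the last assertion of the theorem.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Artzner et~al.(1999)]{ADEH}
Artzner, P., Delbaen, F., Eber, J.-M. and Heath, D. (1999). Coherent measures of risk. \emph{Mathematical Finance} 9, 203--228.

\bibitem[Barlow et~al.(1963)]{BMP}
Barlow, R.~E., Marshall, A.~W. and Proschan, F. (1963). Properties of probability distributions with monotone hazard rate. \emph{Annals of Mathematical Statistics} 34, 375--389.

\bibitem[Bobkov(2010)]{Bobkov}
Bobkov, S.~G. (2010). Convex bodies and norms associated to convex measures. \emph{Probability Theory and Related Fields} 147, 303--332.

\bibitem[Bock et~al.(1987)]{BDHP}
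Bock, M.~E., Diaconis, P., Huffer, F.~W. and Perlman, M.~D. (1987). Inequalities for linear combinations of gamma random variables. \emph{Canadian Journal of Statistics} 15, 387--395.

\bibitem[Borell(1975)]{Borell}
Borell, C. (1975). Convex set functions in $d$-space. \emph{Periodica Mathematica Hungarica} 6, 111--136.

\bibitem[Chen, Cheung et~al.(2026)]{CCLTY}
Chen, Yongzhao, Cheung, K.~C., Ling, H.~K., Tang, Q. and Yam, S.~C.~P. (2026). Asymptotic diversification of Value-at-Risk with heterogeneous tails. arXiv:2611.41694.

\bibitem[Chen, Embrechts and Wang(2025)]{CEW}
Chen, Yuyu, Embrechts, P. and Wang, R. (2025). An unexpected stochastic dominance: Pareto distributions, dependence, and diversification. \emph{Operations Research} 73, 1336--1344.

\bibitem[Chen, Lin and Wang(2026)]{CLW}
Chen, Yuyu, Lin, L. and Wang, R. (2026). Universal Value-at-Risk superadditivity. arXiv:2606.22884.

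\bibitem[Dan\'{\i}elsson et~al.(2013)]{DJSSV}
Dan\'{\i}elsson, J., Jorgensen, B.~N., Samorodnitsky, G., Sarma, M. and de Vries, C.~G. (2013). Fat tails, VaR and subadditivity. \emph{Journal of Econometrics} 172, 283--291.

\bibitem[Degen et~al.(2010)]{DLS}
Degen, M., Lambrigger, D.~D. and Segers, J. (2010). Risk concentration and diversification: Second-order properties. \emph{Insurance: Mathematics and Economics} 46, 541--546.

\bibitem[Diaconis and Perlman(1990)]{DP}
Diaconis, P. and Perlman, M.~D. (1990). Bounds for tail probabilities of weighted sums of independent gamma random variables. In \emph{Topics in Statistical Dependence}, Institute of Mathematical Statistics, 147--166.

\bibitem[Embrechts et~al.(2002)]{EMS}
Embrechts, P., McNeil, A.~J. and Straumann, D. (2002). Correlation and dependence in risk management: Properties and pitfalls. In \emph{Risk Management: Value at Risk and Beyond}, Cambridge University Press, 176--223.

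\bibitem[Gach and Hochgerner(2026)]{GH}
Gach, F. and Hochgerner, S. (2026). On the asymptotic shape of quantile surfaces. arXiv:2609.31345.

\bibitem[Ibragimov(2009)]{Ibragimov}
Ibragimov, R. (2009). Portfolio diversification and value at risk under thick-tailedness. \emph{Quantitative Finance} 9, 565--580.

\bibitem[Imamura and Kato(2025)]{IK}
Imamura, Y. and Kato, T. (2025). A note on subadditivity of value at risks (VaRs): A new connection to comonotonicity. arXiv:2509.12558.

\bibitem[Kou and Peng(2016)]{KP}
Kou, S. and Peng, X. (2016). On the measurement of economic tail risk. \emph{Operations Research} 64, 1056--1072. arXiv:1401.4787.

\bibitem[Mohammed(2025)]{Mohammed}
Mohammed, N. (2025). VaR at its extremes: Impossibilities and conditions for one-sided random variables. arXiv:2512.07787.

\bibitem[Proschan(1965)]{Proschan}
Proschan, F. (1965). Peakedness of distributions of convex combinations. \emph{Annals of Mathematical Statistics} 36, 1703--1706.

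\bibitem[Sz\'ekely and Bakirov(2003)]{SB}
Sz\'ekely, G.~J. and Bakirov, N.~K. (2003). Extremal probabilities for Gaussian quadratic forms. \emph{Probability Theory and Related Fields} 126, 184--202.

\bibitem[van Zwet(1964)]{vZ}
van Zwet, W.~R. (1964). \emph{Convex Transformations of Random Variables}. Mathematisch Centrum, Amsterdam.

\bibitem[Vincent(2025)]{Vincent}
Vincent, L. (2025). Diversification and stochastic dominance: When all eggs are better put in one basket. Preprint.

\bibitem[Vovk and Wang(2020)]{VW}
Vovk, V. and Wang, R. (2020). Combining $p$-values via averaging. \emph{Biometrika} 107, 791--808.

\end{thebibliography}

\end{document}
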